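\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\Sig}{\boldsymbol{\Sigma}^{*}}
\newcommand{\hTheta}{\widehat{\boldsymbol{\Theta}}}
\newcommand{\hB}{\widehat{\mathbf{B}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\se}{\sigma_{\varepsilon}}

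\title{A short proof of the error bound for three-stage multivariate regression with missing responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \texttt{missoNet} procedure of Alam et al.\ fits a sparse multivariate regression to incomplete responses by a Lasso, a graphical Lasso and a precision-weighted Lasso. The proof of its error bound uses four lemmas, three propositions and the primal-dual witness theorem for the graphical Lasso. We give a short proof whose only substantial outside input is Bernstein's inequality. An exact identity turns the optimality condition of the graphical Lasso into that of an ordinary Lasso. It follows that the estimated precision matrix dominates $7/8$ of the true one, which is all that the last stage needs. The resulting bounds are smaller by a factor of at least three, and two hypotheses are no longer needed. We also show that the printed statement requires small corrections.
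\end{abstract}

\section{Introduction}

Regional studies of DNA methylation regress many correlated methylation levels on nearby genetic variants, and sequencing leaves some of those levels unobserved. For complete data, \citet{rothman} proposed to estimate the regression coefficients together with the precision matrix of the errors. \citet{alam} adapted this approach to missing responses, using the surrogate moments of \citet{loh} and the projection of \citet{datta}. Their main theorem bounds the error of the final coefficient estimate in the Frobenius and elementwise $\ell_1$ norms.

\subsection{Motivation for a new proof}

The only proof of this theorem that we know is the original one. Its plan is close to that of \citet{zhao} for elliptical copula regression. Besides its own lemmas and propositions, it uses a tail bound of \citet{gotze}, a Lasso theorem from \citet{wainwright}, and Theorem~1 of \citet{ravikumar} on the graphical Lasso.

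The last of these carries much of the difficulty. Its proof introduces a problem restricted to the true support, expands a matrix inverse in a series, locates the restricted solution by Brouwer's theorem, and verifies dual feasibility. \citet{waghmare} used Banach's theorem instead, in order to treat functional data. \citet{graczyk} sharpened the argument and corrected its sample-size condition. Both retain the restricted problem and the fixed point.

\subsection{Summary of the proposed proof}

We track one number, the largest absolute row sum of $\Sig(\hTheta-\bTheta^*)$. When it is below $\alpha/5$, where $\alpha$ is the irrepresentability constant, the optimality condition forces it below $\alpha/8$. It therefore stays small as noise and penalty are scaled up from zero. This gives $\hTheta\succeq\frac78\bTheta^*$, so the restricted eigenvalue condition passes directly from $\bTheta^*$ to $\hTheta$. No restricted problem, series or fixed-point theorem is used. We also need no convergence rate for the first-stage coefficients, and we bound each of the two surrogate moments by one application of Bernstein's inequality.

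Several ingredients are borrowed. The basic inequality and cone argument are standard \citep{bickel}. The Schur complement step is the argument of \citet[Chapter~7]{buhlmann} for the linear Lasso. \citet{jankova} used the optimality condition of the graphical Lasso to bound a remainder term, for the purpose of inference. Continuation along a path is a classical device. Our contribution is to combine these so that the theorem of \citet{ravikumar} is not needed.

Sections~2 and~3 recall the model and the estimator. Section~4 states the results and compares them with the printed theorem, and Section~5 concludes. Appendix~A contains all proofs. Appendix~B contains two counterexamples, which the proofs do not use.

\subsection*{Notation:}

For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column and row sums, and $\|\cdot\|_2$ is the spectral norm. The elementwise $\ell_1$, $\ell_2$ and $\ell_\infty$ norms are $\|\cdot\|_{1,1}$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$, and $\|\cdot\|_{1,\mathrm{off}}$ omits the diagonal from $\|\cdot\|_{1,1}$. We often use that $\|\mathbf{M}\bN\|_{\max}$ is at most both $\|\mathbf{M}\|_\infty\|\bN\|_{\max}$ and $\|\mathbf{M}\|_{\max}\|\bN\|_1$. We write $\langle\mathbf{M},\bN\rangle=\mathrm{Tr}(\mathbf{M}^\top\bN)$, and $\Lambda_{\min}$ for the smallest eigenvalue. An index set in a subscript selects the corresponding entries. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

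\section{Methods}

The model is $\mathbf{Y}=\bX\bB^*+\boldsymbol{\varepsilon}\in\mathbb{R}^{n\times q}$. The design $\bX\in\mathbb{R}^{n\times p}$ is fixed, $p\ge2$, and $\bS_{xx}=\bX^\top\bX/n$ has unit diagonal. The rows of $\boldsymbol{\varepsilon}$ are i.i.d.\ with mean zero and covariance $\Sig=(\bTheta^*)^{-1}$. The matrix $\bB^*$ has support $S$ of size $s$, and its $l$th column $\bbeta_l^*$ has $s_l$ nonzero entries.

We observe $Z_{ij}=W_{ij}Y_{ij}$, where $\mathbf{W}\in\{0,1\}^{n\times q}$ has i.i.d.\ rows and is independent of $\boldsymbol{\varepsilon}$. Here $\E W_{ij}=\mu_j>0$, and $m_{jk}=\E W_{ij}W_{ik}$ equals $\mu_j\mu_k$ for $j\ne k$ and $\mu_j$ for $j=k$. The surrogate moments are
\[
(\widehat{\bS}_{xy})_{kj}=\frac{1}{n\mu_j}\sum_{i=1}^n X_{ik}Z_{ij},
\qquad
(\widehat{\bS}_{yy})_{jk}=\frac{1}{nm_{jk}}\sum_{i=1}^n Z_{ij}Z_{ik}.
\]

The errors may be Gaussian or sub-Gaussian. With $\|\xi\|_{\psi_a}=\inf\{t>0:\E\exp(|\xi/t|^a)\le2\}$, we normalize the sub-Gaussian parameters by
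\[
\se\ge K\max_j\|\varepsilon_{1j}\|_{\psi_2},
\qquad
\sigma_W\ge K\max_j\|W_{1j}-\mu_j\|_{\psi_2},
\qquad K\ge1.
\]
Put $X_{\max}=\|\bX\|_{\max}$, $B_{\max}=\|\bB^*\|_{\max}$, $s_{\max}=\max_l s_l$, $\mu_{\min}=\min_j\mu_j$ and $m_{\min}=\min_{j,k}m_{jk}$. Then $b=X_{\max}s_{\max}B_{\max}$ bounds the entries of $\bX\bB^*$. With $\bar b=\max(b,\se)$, define the two noise levels
\[
\lambda_0=2X_{\max}\max\Big(\frac{\sigma_W\bar b}{\mu_{\min}},\se\Big)\sqrt{\frac{\log p}{n}},
\qquad
v=\frac{\sigma_W^2\bar b^2}{m_{\min}}+\se(b+\se).
\]
The first is the $\lambda_0$ of \citet{alam}.

\section{Estimation}

Let $\mathcal{L}(\bB;\bTheta)=\mathrm{Tr}[(\bB^\top\bS_{xx}\bB/2-\widehat{\bS}_{xy}^\top\bB)\bTheta]$. The procedure is as follows, with ties broken arbitrarily.
\begin{align*}
\text{Stage I: }\quad
&\widehat{\bbeta}_l\in\operatorname*{arg\,min}_{\bbeta}\ \bbeta^\top\bS_{xx}\bbeta/2-(\widehat{\bS}_{xy})_{\bullet l}^\top\bbeta+\lambda_l\|\bbeta\|_1,
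\qquad \hB^{(1)}=(\widehat{\bbeta}_1,\ldots,\widehat{\bbeta}_q);\\
\text{Stage II: }\quad
&\widehat{\bS}_{\varepsilon\varepsilon}=\widehat{\bS}_{yy}-\hB^{(1)\top}\bS_{xx}\hB^{(1)},
\qquad \widetilde{\bS}\in\operatorname*{arg\,min}_{\mathbf{M}\succeq0}\|\mathbf{M}-\widehat{\bS}_{\varepsilon\varepsilon}\|_{\max},\\
&\hTheta=\operatorname*{arg\,min}_{\bTheta\succ0}\ \langle\widetilde{\bS},\bTheta\rangle-\log\det\bTheta+\lambda_\Theta\|\bTheta\|_{1,\mathrm{off}};\\
\text{Stage III: }\quad
&\hB^{(2)}\in\operatorname*{arg\,min}_{\bB}\ \mathcal{L}(\bB;\hTheta)+\lambda_B\|\bB\|_{1,1}.
\end{align*}

\section{Theoretical properties}

We take the stages in order. Only Lemma~\ref{lem:noise} involves probability; the two propositions are deterministic.

\subsection{Error of the surrogates and of Stage I}

Write $\bG=\widehat{\bS}_{xy}-\bS_{xx}\bB^*$.

\begin{lem}\label{lem:noise}
There is a universal constant $c_0\in(0,1]$ with the following properties.
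\begin{enumerate}
\item[(a)] If $\log p\le n$, then $\Pr(\|\bG\|_{\max}>\lambda_0/2)\le2qp^{1-c_0K}$.
\item[(b)] If $0<\Delta\le\Lambda_{\min}(\Sig)$, then
\[
\Pr\big(\|\widehat{\bS}_{yy}-\bB^{*\top}\bS_{xx}\bB^*-\Sig\|_{\max}>\Delta/2\big)\le2q^2\exp(-c_0K^2n\Delta^2/v^2).
\]
\end{enumerate}
\end{lem}

Stage I enters the later stages only through a quadratic form. Let $\bar\lambda=\max\{\lambda_l:s_l\ge1\}$, with $\bar\lambda=0$ if $\bB^*=\mathbf{0}$.

\begin{prop}\label{prop:one}
If $\|\bG\|_{\max}\le\lambda_0/2$ and $\lambda_l\ge\lambda_0$ for all $l$, then
\[
\|\hB^{(1)\top}\bS_{xx}\hB^{(1)}-\bB^{*\top}\bS_{xx}\bB^*\|_{\max}\le6s_{\max}B_{\max}\bar\lambda.
\]
\end{prop}

\subsection{A lower bound for $\hTheta$}

Let $T$ be the support of $\bTheta^*$ and $d$ the largest number of nonzero entries in one of its rows. Both include the diagonal. Put $\bGamma=\Sig\otimes\Sig$, $\kappa_\Sigma=\|\Sig\|_\infty$ and $\kappa_\Gamma=\|(\bGamma_{TT})^{-1}\|_\infty$.

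\begin{assumption}[Irrepresentability]\label{as:irr}
The matrix $\mathbf{A}=\bGamma_{T^cT}(\bGamma_{TT})^{-1}$ satisfies $\|\mathbf{A}\|_\infty\le1-\alpha$ for some $\alpha\in(0,1]$.
\end{assumption}

\begin{prop}\label{prop:two}
Suppose that Assumption~\ref{as:irr} holds and
\begin{equation}\label{eq:small}
0<\Delta\le\frac{\alpha^2}{100\,d\,\kappa_\Sigma\kappa_\Gamma},
\qquad
\lambda_\Theta=\frac{8\Delta}{\alpha}.
\end{equation}
Then $\Delta\le\Lambda_{\min}(\Sig)/100$. If also $\|\widetilde{\bS}-\Sig\|_{\max}\le2\Delta$, then $\hTheta$ exists, is unique, and satisfies $\hTheta\succeq\frac78\bTheta^*$.
\end{prop}

\subsection{Estimation error for $\hB^{(2)}$}

\begin{assumption}[Restricted eigenvalue]\label{as:re}
There is $\kappa>0$ such that $\frac12\langle\bD^\top\bS_{xx}\bD,\bTheta^*\rangle\ge\kappa\|\bD\|_F^2$ whenever $\|\bD_{S^c}\|_{1,1}\le3\|\bD_S\|_{1,1}$.
\end{assumption}

\begin{thm}\label{thm:main}
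Suppose that Assumptions~\ref{as:irr} and~\ref{as:re} hold, $\log p\le n$, and $\lambda_l\ge\lambda_0$ for all $l$. Let \eqref{eq:small} hold with $\Delta\ge12s_{\max}B_{\max}\bar\lambda$. Then, with probability at least
\[
1-2qp^{1-c_0K}-2q^2\exp(-c_0K^2n\Delta^2/v^2),
\]
the estimator $\hTheta$ exists and, for every $\lambda_B\ge\lambda_0\|\hTheta\|_1$,
\[
\|\hB^{(2)}-\bB^*\|_F\le\sqrt{s}\,\lambda_B/\kappa,
\qquad
\|\hB^{(2)}-\bB^*\|_{1,1}\le4s\lambda_B/\kappa.
\]
\end{thm}

To recover the theorem of \citet{alam}, we specialize to their choices. Let $\kappa_l$ be the infimum of $\mathbf{u}^\top\bS_{xx}\mathbf{u}/\|\mathbf{u}\|_2^2$ over nonzero $\mathbf{u}$ with $\|\mathbf{u}_{S_l^c}\|_1\le3\|\mathbf{u}_{S_l}\|_1$, where $S_l$ is the support of $\bbeta_l^*$. They assume $\kappa_l>0$. With $a=\max_l12s_l\lambda_l/\kappa_l$ and $d_q=d-1$, they define
\begin{align}
\Delta&=\Big\{\frac{\sigma_W^2\max(b^2,b\se^2,\se^2)}{m_{\min}}+\se b+\se^2\Big\}\sqrt{\frac{\log q^2}{n}}
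+X_{\max}^2a^2+X_{\max}^2s_{\max}B_{\max}a,\label{eq:Delta}\\
\kappa'&=\kappa-\|\bS_{xx}\|_2\,d_q\kappa_\Gamma(1+8/\alpha)\Delta.\nonumber
\end{align}

\begin{cor}[Theorem 1 of \citealp{alam}]\label{cor:alam}
Suppose that Assumptions~\ref{as:irr} and~\ref{as:re} hold, $K\ge2/c_0$, $\log p\le n$, and that $\kappa_l>0$ and $\lambda_l\ge\lambda_0$ for all $l$. With $\Delta$ as in \eqref{eq:Delta}, suppose that $\lambda_\Theta=8\Delta/\alpha$, $\kappa'>0$, and
\begin{equation}\label{eq:size}
6(1+8/\alpha)^2\max(\kappa_\Sigma,\kappa_\Gamma,\kappa_\Sigma^3,\kappa_\Gamma^2)\max(d_q,1)\,\Delta\le1.
\end{equation}
Let $\lambda_B\ge\lambda_0(\|\hTheta-\bTheta^*\|_1+\|\bTheta^*\|_1)$. If $\bB^*\ne\mathbf{0}$, then
\begin{equation}\label{eq:alam}
\|\hB^{(2)}-\bB^*\|_F\le3\sqrt{s}\,\lambda_B/\kappa',
\qquad
\|\hB^{(2)}-\bB^*\|_{1,1}\le12s\lambda_B/\kappa'
\end{equation}
with probability at least
\[
1-2q/p-2\min(q^{-2},p^{-\gamma^2})\ \ge\ 1-4q\exp(-\gamma^2\log p),
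\qquad
\gamma=\min\Big(1,\frac{B_{\max}}{\se}\Big)\min\Big(1,\frac{\mu_{\min}}{\sigma_W}\Big).
\]
If $\bB^*=\mathbf{0}$, then outside an event of probability at most $2q/p$ we have $\hB^{(2)}=\mathbf{0}$ whenever it is defined.
\end{cor}

The original also asks that $n$ be large enough for its Proposition~1, which in the proof given there includes $\log p\le n$. Corollary~\ref{cor:alam} corrects or makes explicit three further points.
\begin{enumerate}
\item The printed hypothesis is $\kappa'\ge\kappa>0$, and \eqref{eq:size} is printed with $d_q$ in place of $\max(d_q,1)$. The former can hold only when $d_q=0$. The latter is then void, and the conclusion can fail (Appendix~\ref{app:ex1}). We use the evidently intended condition $\kappa'>0$, and we change \eqref{eq:size} only when $d_q=0$.
\item The original fixes $\se$ and $\sigma_W$ only up to universal multiples of the $\psi_2$ norms. Its union bound gives a term $p^{1-c}$, whose exponent it then takes to be negative. The normalization $K\ge2/c_0$ makes this convention explicit. Theorem~\ref{thm:main} holds for every $K\ge1$.
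\item The printed probability is $1-qC\exp(-c\log p)$, with $C$ and $c$ unspecified. We obtain $C=4$ and $c=\gamma^2$, which involve neither $n$, $p$ nor $q$. No single $c>0$ works for all models (Appendix~\ref{app:ex2}). The original proof uses the event of its Proposition~2 without counting the probability that this event fails.
\end{enumerate}

\section{Discussion and conclusion}

Theorem~\ref{thm:main} dispenses with the conditions $\kappa_l>0$ and $\kappa'>0$. The second of these is restrictive when $p\gg n$, because $\|\bS_{xx}\|_2\ge p/n$. The condition on $\lambda_B$ also no longer refers to $\bTheta^*$.

The proof of Proposition~\ref{prop:two} shows in addition that $\hTheta$ vanishes outside $T$ and that $\|\hTheta-\bTheta^*\|_{\max}\le\kappa_\Gamma(4+8/\alpha)\Delta$. It thus gives a short derivation of the elementwise bound for the graphical Lasso with any covariance estimate as input. We do not claim to improve on the thresholds of \citet{graczyk}. For other noise mechanisms, only Lemma~\ref{lem:noise} would have to change.

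\appendix

\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:noise}}

We use Bernstein's inequality in the following form \citep[Theorem~2.10 and Corollary~2.11]{boucheron}. If $\xi_1,\ldots,\xi_n$ are independent and centered, and $\E|\xi_i|^r\le r!\,\nu^2L^{r-2}$ for all integers $r\ge2$, then
\begin{equation}\label{eq:bern}
\Pr\Big(\Big|\frac1n\sum_i\xi_i\Big|>x\Big)\le2\exp\Big(-\frac{nx^2}{4\nu^2+2Lx}\Big).
\end{equation}
We also use the elementary bounds $\E|\xi|^r\le r!\,\|\xi\|_{\psi_1}^r$, $\|\xi\zeta\|_{\psi_1}\le\|\xi\|_{\psi_2}\|\zeta\|_{\psi_2}$ and $\|\xi-\E\xi\|_{\psi_1}\le2\|\xi\|_{\psi_1}$. Put $\tau=\se/K$, $w=\sigma_W/K$ and $y=b+\tau$, so that $\|Y_{ij}\|_{\psi_2}\lesssim y$.

\begin{proof}[Proof of (a)]
The entry $G_{kj}$ is the average of the centered variables $X_{ik}\{(W_{ij}-\mu_j)Y_{ij}/\mu_j+\varepsilon_{ij}\}$. Their $\psi_1$ norms are
\[
\lesssim X_{\max}(wy/\mu_{\min}+\tau)\lesssim(\lambda_0/K)\sqrt{n/\log p},
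\]
so we may take $\nu=L$ of this order. At $x=\lambda_0/2$, the fraction in \eqref{eq:bern} is $\gtrsim\min(K^2\log p,K\sqrt{n\log p})\ge K\log p$. Sum over the $pq$ entries.
\end{proof}

\begin{proof}[Proof of (b)]
Fix $j,k$ and put $m=m_{jk}$, $P_i=Y_{ij}Y_{ik}$ and $U_i=W_{ij}W_{ik}/m-1$. The $(j,k)$ entry is the average of the centered variables $\xi_i=U_iP_i+(P_i-\E P_i)$. Here $U_i$ is independent of $P_i$, and
\[
|U_i|\le1/m,\qquad u^2:=\E U_i^2=1/m-1,\qquad
\|P_i\|_{\psi_1}\lesssim y^2,\qquad \|P_i-\E P_i\|_{\psi_1}\lesssim\tau y.
\]
The last bound holds because centering removes the product of the means. Since $\E|U_i|^r\le u^2m^{2-r}$, the moment condition holds with $\nu=C(uy^2+\tau y)$ and $L=Cy^2/m$, for a universal $C$. From $\Delta\le\Sigma^*_{11}\le\tau^2$ we get $L\Delta\le C\tau^2y^2(1+u^2)\lesssim\nu^2$. Hence at $x=\Delta/2$ the fraction in \eqref{eq:bern} is $\gtrsim n\Delta^2/\nu^2$.

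Finally, $\mu_j(1-\mu_j)\le4\E(W_{ij}-\mu_j)^4\lesssim w^4$, so
\[
m^2u^2=m(1-m)\le\mu_j(1-\mu_j)+\mu_k(1-\mu_k)\lesssim w^4.
\]
Thus $\nu\lesssim w^2y^2/m+\tau y\lesssim v/K$. Sum over the $q^2$ entries.
\end{proof}

\subsection{Derivation of the basic inequality}

Let $\hB$ minimize $\mathcal{L}(\bB;\bTheta)+\lambda\|\bB\|_{1,1}$, where $\bTheta\succ0$ and $\lambda>0$, and put $\bD=\hB-\bB^*$. The optimality condition is
\begin{equation}\label{eq:kkt}
(\bS_{xx}\bD-\bG)\bTheta=-\lambda\bXi,
\qquad\|\bXi\|_{\max}\le1,
\qquad\langle\bXi,\hB\rangle=\|\hB\|_{1,1}.
\end{equation}
If $\|\bG\bTheta\|_{\max}\le\lambda/2$, taking the inner product with $\bD$ gives
\begin{equation}\label{eq:basic}
0\le\langle\bD^\top\bS_{xx}\bD,\bTheta\rangle
\le\lambda\big(\tfrac12\|\bD\|_{1,1}+\|\bB^*\|_{1,1}-\|\hB\|_{1,1}\big)
\le\tfrac{\lambda}{2}\big(3\|\bD_S\|_{1,1}-\|\bD_{S^c}\|_{1,1}\big).
\end{equation}
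Each problem in Stage I is the case of a single column with $\bTheta=1$.

\subsection{Proof of Proposition~\ref{prop:one}}

\begin{proof}
Put $\bD=\hB^{(1)}-\bB^*$. For column $l$, the first two inequalities in \eqref{eq:basic} and the triangle inequality give $\|\widehat{\bbeta}_l\|_1\le3\|\bbeta_l^*\|_1$. In particular, the columns of $\bD$ with $s_l=0$ vanish. Applying \eqref{eq:kkt} to the other columns gives $\|\bS_{xx}\bD\|_{\max}\le3\bar\lambda/2$. The matrix to be bounded equals $\hB^{(1)\top}(\bS_{xx}\bD)+(\bS_{xx}\bD)^\top\bB^*$. Its entries are therefore at most $(3+1)s_{\max}B_{\max}\cdot3\bar\lambda/2$ in absolute value.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:two}}

\begin{proof}
Since $\bGamma\operatorname{vec}(\bH)=\operatorname{vec}(\Sig\bH\Sig)$, every matrix $\bH$ supported on $T$ satisfies
\begin{equation}\label{eq:sparse}
\|\bH\|_\infty\le d\|\bH\|_{\max}\le d\kappa_\Gamma\|\Sig\bH\Sig\|_{\max}.
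\end{equation}
Taking $\bH=\bTheta^*$ gives $\|\bTheta^*\|_2\le\|\bTheta^*\|_\infty\le d\kappa_\Gamma\kappa_\Sigma\le1/(100\Delta)$, which is the first claim.

\medskip\noindent\emph{The path.}
Write $\lambda=\lambda_\Theta$ and $\bN=\widetilde{\bS}-\Sig$. For $t\in[0,1]$ and $\bTheta\succ0$, let
\[
F_t(\bTheta)=\langle\Sig+t\bN,\bTheta\rangle-\log\det\bTheta+t\lambda\|\bTheta\|_{1,\mathrm{off}}.
\]
As $\|\bN\|_{\max}\le2\Delta\le\lambda$, we have $F_t(\bTheta)\ge\langle\Sig-2\Delta\mathbf{I},\bTheta\rangle-\log\det\bTheta$. This lower bound has compact sublevel sets, because $\Sig\succ2\Delta\mathbf{I}$. So the strictly convex function $F_t$ has a unique minimizer $\bTheta_t$, and all the minimizers lie in one compact set of positive definite matrices. Any limit point of $\bTheta_{t'}$ as $t'\to t$ minimizes $F_t$. Hence $\bTheta_t$ is a continuous path from $\bTheta_0=\bTheta^*$ to $\bTheta_1=\hTheta$. Put $\rho(t)=\|\Sig(\bTheta_t-\bTheta^*)\|_\infty$.

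\medskip\noindent\emph{If $\rho(t)\le\alpha/5$, then $\rho(t)\le\alpha/8$.}
Let $t>0$ and $\bH=\bTheta_t-\bTheta^*$. The optimality condition is $\bTheta_t^{-1}=\Sig+t\bE$, where $\bE=\bN+\lambda\bXi$ and $\bXi$ is a subgradient of $\|\cdot\|_{1,\mathrm{off}}$ at $\bTheta_t$. Multiplying on the left by $\Sig\bTheta_t=\mathbf{I}+\Sig\bH$ gives the exact identity
\begin{equation}\label{eq:identity}
\Sig\bH\Sig=-t(\lambda\bXi+\bR),
\qquad\bR=\bN+\Sig\bH\bE.
\end{equation}
Here $\|\bR\|_{\max}\le2\Delta+(\alpha/5)(2\Delta+8\Delta/\alpha)\le4\Delta$.

In vector form, \eqref{eq:identity} reads $\bGamma h=-tg$, with $h=\operatorname{vec}(\bH)$ and $g=\operatorname{vec}(\lambda\bXi+\bR)$. Eliminating $h_T$ gives
\[
(\bGamma_{T^cT^c}-\mathbf{A}\bGamma_{TT^c})\,h_{T^c}=t(\mathbf{A}g_T-g_{T^c}).
\]
The matrix on the left is a Schur complement of $\bGamma\succ0$, so it is positive definite. The entries in $T^c$ are off-diagonal and $\bH=\bTheta_t$ there, so $\langle\bH_{T^c},\bXi_{T^c}\rangle=\|h_{T^c}\|_1$. Therefore
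\[
0\le\langle h_{T^c},\mathbf{A}g_T-g_{T^c}\rangle
\le\{(1-\alpha)(\lambda+4\Delta)-(\lambda-4\Delta)\}\|h_{T^c}\|_1
=-4\alpha\Delta\|h_{T^c}\|_1.
\]
Thus $\bH$ is supported on $T$. Now \eqref{eq:sparse}, \eqref{eq:identity} and \eqref{eq:small} give
\[
\rho(t)\le\kappa_\Sigma\,d\kappa_\Gamma(\lambda+4\Delta)\le12\,d\kappa_\Sigma\kappa_\Gamma\Delta/\alpha\le\alpha/8.
\]

\medskip\noindent\emph{Conclusion.}
The continuous function $\rho$ starts at $0$ and takes no value in $(\alpha/8,\alpha/5]$. Hence $\rho(1)\le1/8$. The symmetric matrix $(\Sig)^{1/2}(\hTheta-\bTheta^*)(\Sig)^{1/2}$ is similar to $\Sig(\hTheta-\bTheta^*)$, so its eigenvalues have modulus at most $\rho(1)$. This gives $\hTheta\succeq\frac78\bTheta^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By the first claim of Proposition~\ref{prop:two}, both parts of Lemma~\ref{lem:noise} apply. Work outside their exceptional events. Proposition~\ref{prop:one} then gives $\|\widehat{\bS}_{\varepsilon\varepsilon}-\Sig\|_{\max}\le\Delta$. Since $\Sig$ is a candidate in the projection, $\|\widetilde{\bS}-\Sig\|_{\max}\le2\Delta$. Proposition~\ref{prop:two} yields $\hTheta\succeq\frac78\bTheta^*$.

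We have $\|\bG\hTheta\|_{\max}\le\lambda_0\|\hTheta\|_1/2\le\lambda_B/2$, so \eqref{eq:basic} applies to $\bD=\hB^{(2)}-\bB^*$. It shows that $\|\bD_{S^c}\|_{1,1}\le3\|\bD_S\|_{1,1}$. As $\bD^\top\bS_{xx}\bD\succeq0$, Assumption~\ref{as:re} and \eqref{eq:basic} give
\[
\tfrac74\kappa\|\bD\|_F^2
\le\tfrac78\langle\bD^\top\bS_{xx}\bD,\bTheta^*\rangle
\le\langle\bD^\top\bS_{xx}\bD,\hTheta\rangle
\le\tfrac32\lambda_B\sqrt{s}\,\|\bD\|_F.
\]
This proves the first bound. The second follows from $\|\bD\|_{1,1}\le4\|\bD_S\|_{1,1}\le4\sqrt{s}\,\|\bD\|_F$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:alam}}

\begin{proof}
The triangle inequality gives $\lambda_B\ge\lambda_0\|\hTheta\|_1$. If $\bB^*=\mathbf{0}$, the claim follows from Lemma~\ref{lem:noise}(a) and \eqref{eq:basic}. So let $\bB^*\ne\mathbf{0}$.

Because $\bS_{xx}$ has unit diagonal, $X_{\max}\ge1$, and $\kappa_l\le1$ whenever $s_l\ge1$. The last term of \eqref{eq:Delta} therefore gives $\Delta\ge12s_{\max}B_{\max}\bar\lambda>0$. Next, $\kappa_\Sigma\kappa_\Gamma\le\max(\kappa_\Sigma^2,\kappa_\Gamma^2)\le\max(\kappa_\Sigma,\kappa_\Sigma^3,\kappa_\Gamma^2)$ and $d\le2\max(d_q,1)$. So \eqref{eq:size} gives $d\kappa_\Sigma\kappa_\Gamma\Delta\le\alpha^2/192$. Theorem~\ref{thm:main} applies, and it implies \eqref{eq:alam} because $0<\kappa'\le\kappa$.

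Put $z=n\Delta^2/v^2$. The first term of \eqref{eq:Delta} gives $z\ge\log q^2$. Since $c_0K\ge2$, the failure probability is at most $2q/p+2q^2e^{-2z}\le2q/p+2e^{-z}$. It remains to show that $z\ge\gamma^2\log p$. With $\omega=\sigma_W/\mu_{\min}$, the bounds $\bar\lambda\ge\lambda_0$ and $m_{\min}\ge\mu_{\min}^2$ give
\[
\Delta\ge24\,b\max(\omega\bar b,\se)\sqrt{\frac{\log p}{n}},
\qquad
v\le\omega^2\bar b^2+2\se\bar b\le3\bar b\max(1,\omega)\max(\omega\bar b,\se).
\]
Dividing, and using $b\ge B_{\max}$, we obtain $\sqrt{z}\ge8\gamma\sqrt{\log p}$.
\end{proof}

\section{Two examples concerning the printed statement}

In both examples $n=p\to\infty$ through powers of two and $\bX$ is a Hadamard matrix, so $\bS_{xx}=\mathbf{I}$ and $X_{\max}=\kappa_l=1$. The errors are Gaussian with unit variances, $T^c$ is empty, and $\alpha=1$. The parameters $K\ge2/c_0$, $\se$ and $\sigma_W>0$ do not vary with $n$.

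\subsection{The case $d_q=0$}\label{app:ex1}

Take $q=1$, no missing data, $\bbeta_1^*=(3,0,\ldots,0)^\top$ and $\lambda_1=4$. Then $d_q=0$ and $\kappa'=\kappa=1/2$, so the printed hypotheses hold. With probability tending to one, $\hB^{(1)}=\mathbf{0}$. Hence $\hTheta\to1/10$ in probability, and $\lambda_B=2\lambda_0$ is admissible. Stage III soft-thresholds at $\lambda_B/\hTheta$, so its error in the first coordinate is $(10+o_P(1))\lambda_B$. The claimed Frobenius bound is $6\lambda_B$.

\subsection{The exponent $c$ cannot be universal}\label{app:ex2}

Take $q=2$, error correlation $1/2$, $\mu_1=\mu_2=\mu\le1/2$, $\sigma_W=K\|W_{11}-\mu\|_{\psi_2}$ and $\lambda_1=\lambda_2=\lambda_0$. Let the first row of $\bB^*$ be $(b,b)$ and the other rows be zero, where
\[
b^2=\eta(\mu/\sigma_W)\sqrt{n/\log n}.
\]
For large $n$ we have $b\lambda_0=2\eta$, and \eqref{eq:Delta} gives $\Delta\to24\eta$. If $\eta$ is a small universal constant, the hypotheses of Corollary~\ref{cor:alam} hold for large $n$, with $\kappa=1/3$, $\kappa'\ge1/4$ and $\lambda_\Theta\le1$.

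Put $V_{jk}=b^2\{\sum_iW_{ij}W_{ik}/(nm_{jk})-1\}$. Then $(\widehat{\bS}_{yy})_{jk}-b^2-V_{jk}$ is an average of independent variables with mean $\Sigma^*_{jk}$ and $\psi_1$ norm $O(n^{1/4})$. By \eqref{eq:bern}, Lemma~\ref{lem:noise}(a) and Proposition~\ref{prop:one}, outside an event of probability $O(1/p)$,
\[
|(\widehat{\bS}_{\varepsilon\varepsilon})_{jk}-\Sigma^*_{jk}-V_{jk}|\le1/2,
\qquad |V_{jj}|\le1/2,
\qquad\|\bG\|_{\max}\le\lambda_0/2.
\]
For the middle bound, apply \eqref{eq:bern} to $W_{ij}-\mu$ at $x=(\sigma_W/2\eta)\sqrt{(\log n)/n}$.

The event $V_{12}\in[200,201]$ asks a binomial count to exceed its mean by between $200z_n$ and $201z_n$ standard deviations, where $z_n=\sigma_W\sqrt{\log n}/(\eta\sqrt{1-\mu^2})$. The normal approximation to the binomial has vanishing relative error for deviations of $o(n^{1/6})$ standard deviations \citep[Chapter~VII]{feller}. So for large $n$ this event has probability at least $p^{-C\sigma_W^2}$, with $C$ universal.

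When all these events occur, $\widehat{\bS}_{\varepsilon\varepsilon}$ has diagonal entries in $[0,2]$ and off-diagonal entry $x\in[200,202]$. The matrix with all entries $x/2$ is a candidate in the projection, at distance $x/2$. Hence $\widetilde S_{12}\ge100$ and $\widetilde S_{jj}\le103$. By optimality, $\hTheta^{-1}$ is $\widetilde{\bS}$ with its off-diagonal entries lowered by $\lambda_\Theta$. Its determinant is at least $\lambda_\Theta$, so $\hTheta$ stays bounded. The smallest admissible $\lambda_B$ thus satisfies $\lambda_0\le\lambda_B=o(b)$.

If \eqref{eq:alam} held for this $\lambda_B$, the error $\bD$ would satisfy $\|\bD\|_{1,1}\le96\lambda_B$, and the first row of $\hB^{(2)}$ would be positive. Then \eqref{eq:kkt} would give $\bD_{1\bullet}=\bG_{1\bullet}-\lambda_B(1,1)\hTheta^{-1}$, so $|D_{11}|\ge98\lambda_B$, a contradiction. Hence \eqref{eq:alam} fails with probability at least $p^{-C\sigma_W^2}-O(1/p)$. Since $\sigma_W\to0$ as $\mu\to0$, no universal exponent is possible.

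\end{document}
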